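\documentclass[11pt]{article}
\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Cn}{\mathfrak C_n}
\newcommand{\Tn}{T_n^{\rm PDQ}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\vX}{{\bm X}}\newcommand{\vY}{{\bm Y}}\newcommand{\vZ}{{\bm Z}}
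\newcommand{\vS}{{\bm S}}\newcommand{\vV}{{\bm V}}\newcommand{\vW}{{\bm W}}
\newcommand{\vs}{{\bm s}}\newcommand{\vt}{{\bm t}}\newcommand{\vh}{{\bm h}}
\newcommand{\vu}{{\bm u}}\newcommand{\vv}{{\bm v}}\newcommand{\vw}{{\bm w}}
\newcommand{\vy}{{\bm y}}\newcommand{\one}{{\bm 1}}
\newcommand{\vtheta}{{\bm\theta}}\newcommand{\vdelta}{{\bm\delta}}
\newcommand{\mA}{{\mathbf A}}\newcommand{\mB}{{\mathbf B}}\newcommand{\mD}{{\mathbf D}}
\newcommand{\mE}{{\mathbf E}}\newcommand{\mG}{{\mathbf G}}\newcommand{\mH}{{\mathbf H}}
\newcommand{\mI}{{\mathbf I}}\newcommand{\mJ}{{\mathbf J}}\newcommand{\mK}{{\mathbf K}}
\newcommand{\mL}{{\mathbf L}}\newcommand{\mM}{{\mathbf M}}\newcommand{\mP}{{\mathbf P}}
\newcommand{\mR}{{\mathbf R}}\newcommand{\mS}{{\mathbf S}}\newcommand{\mV}{{\mathbf V}}
\newcommand{\mW}{{\mathbf W}}\newcommand{\mZ}{{\mathbf Z}}
\newcommand{\mO}{{\mathbf\Omega}}\newcommand{\mSig}{{\mathbf\Sigma}}
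\newcommand{\mPi}{{\mathbf\Pi}}\newcommand{\mLam}{{\mathbf\Lambda}}

\title{A Sign-Symmetry Proof of the Null Law of a\\ High-Dimensional Two-Sample Spatial-Sign Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Wang (2026) introduced a two-sample spatial-sign test, standardized by pairwise-difference quantiles, for elliptical data with arbitrary correlation. We give an elementary proof of its weighted chi-square null law and of the validity of its wild bootstrap, using a subset of their assumptions. The proof replaces the estimated scales by scales that do not change when observations are reflected about the center. The main plug-in errors then become sums with independent random signs, and second moments control them. One Lindeberg replacement yields both the null law and the bootstrap. We also show by an example that the remainder rate stated in the original expansion is false in general. We prove a corrected explicit rate, which implies the original one in the benchmark models of that paper.
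\end{abstract}

\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62H15; secondary 62G35, 62E20.

\section{Introduction}

Two populations often have to be compared on more variables than there are observations. The statistic of \citet{hotelling1931} cannot then be computed, and \citet{bai1996} and \citet{chenqin2010} replaced it by bias-corrected Euclidean distances. These have normal limits under weak correlation. For general covariance matrices, \citet{wangxu2022} showed that a Gaussian quadratic form is the appropriate reference, and they calibrated the test by randomization.

For heavy-tailed data it is natural to keep only the direction of each observation. \citet{wangpengli2015} did so for one sample, and \citet{feng2016} and \citet{li2016} developed scale-invariant two-sample tests. \citet{zhaofeng2026} obtained the non-Gaussian limits of the unstandardized one-sample statistic and justified a wild bootstrap. \citet{fengwang2026} treated two samples with arbitrary correlation, estimating each marginal scale by a pairwise-difference quantile (PDQ); see also \citet[Section~2.10.4]{feng2026}. \citet{zhaozhangfeng2026} studied a one-sample spatial median with such scales when the correlation matrix has bounded norm.

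The main result of \citet{fengwang2026} is the null law of the feasible PDQ statistic, their Theorem~2.3, together with its oracle and bootstrap counterparts, their Theorems~2.2 and~2.4. The difficulty is the plug-in step. With $n$ observations in dimension $p$, the uncorrected statistic has order $n^{-1}$, while its null standard deviation may be only $n^{-1}p^{-1/2}$. Relative errors of order $n^{-1/2}$ in the scales and Jacobians must therefore cancel once $p$ exceeds $n$. The original argument uses a uniform Bahadur representation of the quantiles, a truncated matrix Bernstein inequality, two applications of a de Jong-type comparison, and the Hoffman--Wielandt inequality. Its final remainder bound is stated without a derivation.

This paper obtains the cancellation from central symmetry and needs none of these tools. There are three steps.
\begin{enumerate}
\item Pooling the pairwise differences with the pairwise sums of the centered data gives reflection-invariant scales. They differ from the PDQ scales by only $O_p(n^{-1}\log n)$.
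\item We expand the signs around these scales and keep the \emph{empirical} Jacobian. The coefficients of the next terms are odd in the observations, so averaging gains a factor $n^{-1/2}$. The same symmetry then lets us pass to the population scales and Jacobians by computing one conditional variance.
\item One Lindeberg replacement, applied to two randomized copies of the oracle statistic, gives the null law and the bootstrap together.
\end{enumerate}
A deterministic trace inequality covers the case in which strong factors make the limiting quadratic form indefinite.

We prove all the distributional conclusions of those three theorems. We do not prove the remainder rate displayed in their Theorem~2.3, because it is false as stated (Proposition~\ref{prop:false}). Theorem~\ref{thm:main} gives a corrected rate.

Several ingredients are borrowed. The statistic, its leading term and the uniform consistency argument for the scales are from \citet{fengwang2026}. Conditioning on unsigned observations is classical \citep{efron1969}, and \citet{zhaofengwang2026} use it, as we do, to bound off-diagonal errors in a Gram matrix. The grid argument for quantiles follows \citet{bahadur1966}, and localization by convexity is standard \citep{niemiro1992}. The invariance principle for quadratic forms goes back at least to \citet{rotar1979}; the closest replacement arguments are those of \citet{wangxu2022} and \citet{zhaofeng2026}. The use of two randomized copies is due to \citet{hoeffding1952}; see also \citet{chungromano2013}.

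Section~2 recalls the test and states the results, and Section~3 concludes. Appendix~A gives the proofs. Appendix~B, which these proofs do not use, examines the original remainder rate.

\paragraph{Notation.}
We use $\norm\cdot$ for Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Put $\sym(\mB)=(\mB+\mB\T)/2$, $U(\vy)=\vy/\norm\vy$ and $U(\bm0)=\bm0$. The vector of ones is $\one$. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha$ and the fixed constants in the assumptions. The symbol $\Prb^*$ means probability given the data.

\section{Method}

The two independent samples consist of i.i.d.\ vectors in $\mathbb R^p$, $p\ge2$, of the form
\[
 \vX_{ki}=\vtheta_k+(\mD_k^\circ)^{1/2}\mR_k^{1/2}\xi_{ki}\vu_{ki},
 \qquad k=1,2,\quad i=1,\ldots,n_k.
\]
Here $\mD_k^\circ$ is positive diagonal, $\mR_k$ is a positive definite correlation matrix, and $\vu_{ki}$ is uniform on the unit sphere and independent of $\xi_{ki}>0$. The null hypothesis is $H_0:\vtheta_1=\vtheta_2$.

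Fix $\alpha\in(0,1)$. Let $F_{k,\Delta}$ be the distribution function of the absolute value of one coordinate of $\xi_{k1}\vu_{k1}-\xi_{k2}\vu_{k2}$, and let $q_{k,\alpha}$ be its $\alpha$-quantile. Define
\begin{gather*}
 \mD_k=q_{k,\alpha}^2\mD_k^\circ,\qquad
 \vY_{ki}=\mD_k^{-1/2}(\vX_{ki}-\vtheta_k),\qquad \vS_{ki}=U(\vY_{ki}),\\
 \mO_k=\E(\vS_{ki}\vS_{ki}\T),\qquad
 \mG_k=\E\nabla U(\vY_{ki})=\E\{\norm{\vY_{ki}}^{-1}(\mI-\vS_{ki}\vS_{ki}\T)\}.
\end{gather*}
The PDQ estimator $\wh\mD_k$ is diagonal. Its $j$th entry is the square of the empirical $\alpha$-quantile of $\{|X_{kij}-X_{klj}|:i<l\}$, where the $\alpha$-quantile of $F$ is $\inf\{t:F(t)\ge\alpha\}$. Let $\wh\vtheta_k$ minimize $\sum_i\norm{\wh\mD_k^{-1/2}(\vX_{ki}-\vtheta)}$, and put
\begin{gather*}
 \wh\vY_{ki}=\wh\mD_k^{-1/2}(\vX_{ki}-\wh\vtheta_k),\qquad
 \wh\vS_{ki}=U(\wh\vY_{ki}),\qquad
 \wh\mG_k=n_k^{-1}\sum_i\nabla U(\wh\vY_{ki}),\\
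 \hat R_n=-\frac1{n_1n_2}\sum_{i,j}
 U\{\wh\mD_1^{-1/2}(\vX_{1i}-\wh\vtheta_2)\}\T
 U\{\wh\mD_2^{-1/2}(\vX_{2j}-\wh\vtheta_1)\}.
\end{gather*}

The matrices $\mM_1,\mM_2$ of \citet{fengwang2026} satisfy $\mM_2\T=\mM_1^{-1}$, so their remaining definitions can be written compactly. Set
\begin{gather*}
 \mA=\mD_2^{-1/2}\mD_1^{1/2},\qquad \mM=\mG_2\mA\mG_1^{-1},\\
 \mK_1=\sym(\mM),\qquad \mK_2=\sym(\mM^{-1}),\qquad \mK_3=\mI+\mM\T\mM^{-1}.
\end{gather*}
Let $\mS_k$ be the $p\times n_k$ matrix with columns $\vS_{ki}$, and let
\[
 \mV=[\,n_1^{-1}\mS_1,\ -n_2^{-1}\mM^{-1}\mS_2\,],\qquad
 \mH=(H_{ab})=\mV\T\mK_1\mV.
\]
The diagonal blocks of $\mH$ are $n_k^{-2}\mS_k\T\mK_k\mS_k$, and its upper right block is $-(2n_1n_2)^{-1}\mS_1\T\mK_3\mS_2$. Hats denote the same matrices built from $\wh\mD_k,\wh\mG_k,\wh\vS_{ki}$. The feasible and oracle statistics are
\[
 \Tn=\hat R_n-\tr\wh\mH,\qquad U_n=\sum_{a\ne b}H_{ab}.
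\]
Let $\mL=[\,n_1^{-1/2}\mO_1^{1/2},\ -n_2^{-1/2}\mM^{-1}\mO_2^{1/2}\,]$, and let $\lambda_{n1},\ldots,\lambda_{n,2p}$ be the eigenvalues of $\mB_n=\mL\T\mK_1\mL$. With independent $\chi_1^2$ variables $\chi^2_{1r}$, define
\[
 \Gamma_n=\sum_r\lambda_{nr}(\chi_{1r}^2-1),\qquad \tau_n^2=2\sum_r\lambda_{nr}^2.
\]
Finally, let $N=n_1+n_2$, $n_0=\min(n_1,n_2)$, $x_N=\log(8pN)$ and $r_D=(x_N/n_0)^{1/2}$.

\begin{assumption}\label{ass:np}
As $N\to\infty$, $n_1/N\to\kappa\in(0,1)$.
\end{assumption}

\begin{assumption}
The diagonal entries of $\mD_1^\circ$ and $\mD_2^\circ$ lie in a fixed compact subset of $(0,\infty)$.
\end{assumption}

\begin{assumption}\label{ass:q}
There are positive constants $q_-,q_+,c_F,C_F,\varepsilon_F$ such that $q_-\le q_{k,\alpha}\le q_+$ and
\[
 c_F|t-q_{k,\alpha}|\le|F_{k,\Delta}(t)-\alpha|\le C_F|t-q_{k,\alpha}|
 \qquad\text{for }|t-q_{k,\alpha}|\le\varepsilon_F.
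\]
\end{assumption}

\begin{assumption}
There is a sequence $M_{Y,n}\ge1$ with $\max_kp^2\E\norm{\vY_{k1}}^{-4}\le M_{Y,n}$.
\end{assumption}

The last assumption involves
\begin{gather*}
 \Cn=1+M_{Y,n}^2+\max_k\Big[\big\{\norm{p^{1/2}\mG_k}+\norm{(p^{1/2}\mG_k)^{-1}}\big\}^4
 +\sup_{\norm\vv=1}\E(\vv\T\mO_k^{-1/2}\vS_{k1})^4\Big],\\
 \Delta_n=\tau_n^{-2}\max\Big\{\frac{\norm{\mK_3\mO_2\mK_3\T}}{n_1^2n_2},\
 \frac{\norm{\mK_3\T\mO_1\mK_3}}{n_1n_2^2}\Big\}.
\end{gather*}

\begin{assumption}\label{ass:rate}
We have $\tau_n>0$, $\Cn^2r_D\to0$, $\Cn p^{1/2}x_N/n_0\to0$ and $\Cn\Delta_n\to0$.
\end{assumption}

Each assumption is implied by the one with the same number in \citet{fengwang2026}. In particular, the three quantities in Assumption~\ref{ass:rate} are at most their $a_{K,n}$, $q_{\theta,n}$ and $\delta_{{\rm dJ},n}$. We do not need convergence of the spectrum of $\mB_n$, or the condition $x_N/(n_0^2\tau_n)\to0$. Write $f_n=\max_k\norm{\mO_k}_F$, so that $p^{-1/2}\le f_n\le1$.

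\begin{theorem}\label{thm:main}
Under $H_0$ and Assumptions \ref{ass:np}--\ref{ass:rate},
\begin{equation}\label{eq:exp}
 \Tn-U_n=O_p\Big\{\frac{\Cn^{3/8}\min(f_n^{1/2},\,x_N^{1/2}f_n)}{n_0^{3/2}}
 +\frac{\Cn^{3/4}x_N}{n_0^2}\Big\},
\end{equation}
and the expression in braces is $o(\tau_n)$. Moreover,
\begin{equation}\label{eq:law}
 \sup_t\big|\Prb(\Tn/\tau_n\le t)-\Prb(\Gamma_n/\tau_n\le t)\big|\to0,
\end{equation}
and the same holds with $U_n$ in place of $\Tn$.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, let $\rho_{nr}=\sqrt2\lambda_{nr}/\tau_n$, with $\rho_{nr}=0$ for $r>2p$. If $(\rho_{nr})_r\to(\rho_r)_r$ in $\ell_2$, then $\Tn/\tau_n$ and $U_n/\tau_n$ converge in law to $2^{-1/2}\sum_r\rho_r(\chi_{1r}^2-1)$. If $\max_r|\rho_{nr}|\to0$, they converge in law to $N(0,1)$.
\end{corollary}

Convergence in $\ell_2$, which the original paper assumes, forces $\sum_r\rho_r^2=1$. The additional normal component in its limit formula then vanishes.

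The remainder bound stated in \citet[Theorem~2.3]{fengwang2026} is equivalent to
\begin{equation}\label{eq:old}
 \Tn-U_n=O_p(\Cn^2r_D\tau_n+x_N/n_0^2).
\end{equation}
It follows from \eqref{eq:exp} when $\Cn=O(1)$ and $f_n=O(n_0\tau_n)$. Appendix~\ref{app:holds} shows that this includes their bounded-spectrum and compound-symmetry benchmarks. Some restriction is necessary.

\begin{proposition}\label{prop:false}
There is a sequence of null models that satisfies all assumptions of \citet{fengwang2026} and violates \eqref{eq:old}.
\end{proposition}

For the wild bootstrap, take independent Rademacher signs $e_1,\ldots,e_N$, independent of the data, and set
\[
 T_n^*=\sum_{a\ne b}\wh H_{ab}e_ae_b,\qquad \hat\tau_{*,n}^2=2\sum_{a\ne b}\wh H_{ab}^2.
\]

\begin{theorem}\label{thm:boot}
Under $H_0$ and Assumptions \ref{ass:np}--\ref{ass:rate}, $\hat\tau_{*,n}/\tau_n\to1$ and
\[
 \sup_t\big|\Prb^*(T_n^*/\tau_n\le t)-\Prb(\Tn/\tau_n\le t)\big|\to0
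\]
in probability. The latter remains true with $\hat\tau_{*,n}$ in place of $\tau_n$. For every $\beta\in(0,1)$, the conditional $(1-\beta)$-quantile $c^*_{1-\beta}$ of $T_n^*$ satisfies $\Prb(\Tn>c^*_{1-\beta})\to\beta$.
\end{theorem}

\section{Conclusion}

The PDQ scales are reflection invariant up to an error of order $n_0^{-1}\log n_0$. Given this fact, Taylor's formula and second moments reduce the feasible statistic to its oracle version, and one replacement argument calibrates both the statistic and its bootstrap. The test is thus valid under the original assumptions, although its remainder rate needs a correction. We have not optimized the powers of $\Cn$ in \eqref{eq:exp}, and we do not claim \eqref{eq:old} when $f_n/(n_0\tau_n)$ is unbounded, even for bounded $\Cn$.

\appendix

\section{Proofs of the main results}

By translation invariance, take $\vtheta_1=\vtheta_2=\bm0$. Write $n=n_0$, $x=x_N$, $f=f_n$ and $m=\Cn^{1/8}$. When only one sample is involved we drop the index $k$ and write $\av$ for the average over $i$. From now on $\vY_i$ and $\wh\vY_i$ are divided by $p^{1/2}$. This multiplies $\mG$ and $\wh\mG$ by $p^{1/2}$ and leaves the signs, $\mM$ and $\wh\mM$ unchanged. With $\zeta_i=\norm{\vY_i}^{-1}$, the assumptions give $\norm{\mA^{\pm1}}\lesssim1$ and
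\begin{equation}\label{eq:mom}
 \E\zeta_i^4\le m^4,\qquad \E(\vv\T\vS_i)^4\le m^8(\vv\T\mO\vv)^2\quad\text{for all }\vv.
\end{equation}
Assumption~\ref{ass:rate} gives $p=o(n^2)$ and
\begin{equation}\label{eq:sizes}
 x\asymp\log n,\qquad m=o(n^{1/32}),\qquad m^8x=o(nf).
\end{equation}

Let $\F$ be the $\sigma$-field generated by the unordered pairs $\{\vX_{ki},-\vX_{ki}\}$. Given $\F$, the orientations of the observations are independent fair signs. Hence, for an odd function $g$ with values in a Euclidean space, possibly depending on $\F$,
\begin{equation}\label{eq:odd}
 \E\{\norm{\av g(\vX_i)}^2\mid\F\}=n_k^{-1}\av\norm{g(\vX_i)}^2.
\end{equation}

\subsection{Auxiliary lemmas}

Put $\nu=(\vu\T\mR\vu)^{-1/2}$ and $\mP=\E(\nu\vS\vS\T)/\E\nu$. The matrix $\mP$ is positive semidefinite with trace one, and $\E\nu\ge1$ by Jensen's inequality.

\begin{lemma}\label{lem:G}
We have $\mG=(\E\zeta)(\mI-\mP)$ and $c\mI\preceq\mG\preceq(\E\zeta)\mI\preceq m\mI$. Moreover, $\E\nu^4\lesssim m^4$,
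\[
 \norm{(\mI-\mP)^{-1}}\lesssim m^{1/7},\qquad \norm{\mO^{-1/2}\mP}_F\lesssim m^{5/7}.
\]
\end{lemma}

\begin{proof}
We have $\zeta=w\nu$, where $w=q_\alpha p^{1/2}/\xi$ is independent of $\vu$. This gives the formula for $\mG$ and its upper bounds. The density of the coordinate $p^{1/2}u_1$ is bounded uniformly in $p\ge3$ and is an arcsine density for $p=2$. It therefore gives mass at most $Cs^{1/2}$ to any interval of length $s$. Conditioning on everything except the direction of the first observation yields $\alpha=F_\Delta(q_\alpha)\lesssim\E w^{1/2}$. Thus $\E w\gtrsim1$ and $\E\nu^4\lesssim m^4$.

The matrix $(\E\nu)(\mI-\mP)$ does not depend on the radial law. To bound it, take $\vy=p^{-1/2}\mR^{1/2}\bm g$ with $\bm g$ standard normal. In an eigenbasis of $\mR$, the matrix $\E\nabla U(\vy)$ is diagonal. By Gaussian integration by parts, and Jensen's inequality with weight $g_j^2$, its $j$th entry is
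\[
 \E(g_j^2/\norm\vy)\ge\{\E(g_j^2\norm\vy^2)\}^{-1/2}\ge3^{-1/2}.
\]
Since $\E(p^{1/2}/\norm{\bm g})\lesssim1$, we get $(\E\nu)(\mI-\mP)\succeq c\mI$. Hence $\mG\succeq c\mI$ and $\norm{(\mI-\mP)^{-1}}\lesssim\E\nu$. The coordinates of $\mO^{-1/2}\vS$ are orthonormal in $L^2$, so Bessel's inequality gives $\norm{\mO^{-1/2}\mP}_F^2\le\E\nu^2$.

In the same basis, $\vu\T\mR\vu$ is a convex combination of the $pu_j^2$. Therefore $\E\nu^{8/9}\le\E|p^{1/2}u_1|^{-8/9}\lesssim1$. H\"older's inequality between the exponents $8/9$ and $4$ gives $\E\nu\lesssim(m^4)^{1/28}$ and $\E\nu^2\lesssim(m^4)^{5/14}$.
\end{proof}

\begin{lemma}\label{lem:lind}
Let $\vV_1,\ldots,\vV_N$ be independent symmetric random vectors with covariance matrices $\mSig_a\preceq\mSig/n$, where $\mSig=\sum_a\mSig_a$. Suppose $\E(\vv\T\vV_a)^4\le\gamma(\vv\T\mSig_a\vv)^2$ for all $\vv$ and $a$, with $\gamma\ge3$. Let $\mK$ be symmetric, $\sigma^2=\tr\{(\mK\mSig)^2\}$ and $\vZ\sim N(\bm0,\mSig)$. Then
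\[
 \Big|\E\exp\Big({\rm i}\sum_{a\ne b}\vV_a\T\mK\vV_b\Big)
 -\E\exp\big[{\rm i}\{\vZ\T\mK\vZ-\tr(\mK\mSig)\}\big]\Big|
 \lesssim\frac{\gamma^2\sigma^4}n+\frac\sigma{n^{1/2}}.
\]
\end{lemma}

\begin{proof}
Replace the $\vV_a$ one at a time by independent $\vZ_a\sim N(\bm0,\mSig_a)$. The form depends on $\vV_a$ only through $2\vV_a\T\mK\vW$, where $\vW$ is the sum of the other vectors. Since $\gamma\ge3$, this sum also satisfies the fourth-moment hypothesis. Conditioning on $\vW$ and using Minkowski's inequality gives
\begin{equation}\label{eq:four}
 \E(\vV_a\T\mK\vW)^4\le\gamma\E\norm{\mSig_a^{1/2}\mK\vW}^4
 \le\gamma^2[\tr\{\mSig_a\mK\operatorname{Cov}(\vW)\mK\}]^2,
\end{equation}
and likewise for $\vZ_a$. The first three conditional moments agree. By Taylor's formula the total error is at most $C\gamma^2\sum_a\{\tr(\mSig_a\mK\mSig\mK)\}^2\le C\gamma^2\sigma^4/n$. With $\vZ=\sum_a\vZ_a$, the resulting form is $\vZ\T\mK\vZ-\sum_a\vZ_a\T\mK\vZ_a$. The last sum has mean $\tr(\mK\mSig)$ and variance $2\sum_a\tr\{(\mK\mSig_a)^2\}\le2\sigma^2/n$.
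\end{proof}

\subsection{Reflection-invariant diagonal standardization}

We use two classical tail bounds, and only in this subsection. If $W$ is a $U$-statistic of order two in $n$ i.i.d.\ variables, with kernel in $[0,1]$ and mean $\mu$, then
\begin{equation}\label{eq:hoef}
 \Prb(|W-\mu|\ge s)\le2e^{-cns^2},\qquad \Prb(W\le\mu/2)\le e^{-cn\mu}
\end{equation}
\citep[Theorem~1 and Section~5]{hoeffding1963}. If $W=\sum_{i<l}c_{il}e_ie_l$ with independent Rademacher signs and $\sum c_{il}^2\le\sigma^2$, then
\begin{equation}\label{eq:hw}
 \Prb(|W|\ge s)\le Ce^{-cs/\sigma}
\end{equation}
by the Hanson--Wright inequality \citep[Theorem~1.1]{rv2013}.

\begin{lemma}\label{lem:D}
For each sample there is an $\F$-measurable positive diagonal matrix $\wt\mD$ such that $\mE=\wt\mD^{-1/2}\mD^{1/2}-\mI$ and $\wh\mE=\wh\mD^{-1/2}\wt\mD^{1/2}-\mI$ satisfy
\[
 \norm\mE\le\tfrac13,\qquad \max_j\E E_{jj}^4\lesssim n^{-2},\qquad
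 \norm\mE=O_p(r_D),\qquad \norm{\wh\mE}=O_p(x/n).
\]
\end{lemma}

\begin{proof}
Fix $j$ and put $z_i=X_{ij}/D_{jj}^{1/2}$. The rows of $\mR^{1/2}$ are unit vectors, so $|z_1-z_2|$ has distribution function $F(t)=F_\Delta(q_\alpha t)$, and $F(1)=\alpha$.

We first bound its density from below. By spherical symmetry, $F$ is a mixture of the laws of $s|u_1|$, $s>0$. The density $\varphi_s$ of such a law satisfies $\Prb(t<s|u_1|\le b)\le2b\varphi_s(t)$ for $0<t<b$. For $p\ge3$ this holds because $\varphi_s$ is nonincreasing. For $p=2$ the probability is zero if $s\le t$; otherwise it is at most $b/s$, while $\varphi_s(t)\ge2/(\pi s)$. Thus $F$ has density at least $\{F(b)-F(t)\}/(2b)$. Take $b=1+\varepsilon_F/q_+$. By Assumption~\ref{ass:q}, the density is at least a constant $c_0>0$ on $I=[1-\eta,1+\eta]$, for a constant $\eta\in(0,1/4]$.

Let $\wh F$ be the empirical distribution function of the $|z_i-z_l|$, $i<l$. Its $\alpha$-quantile is $\hat q=(\wh D_{jj}/D_{jj})^{1/2}$. Define
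\[
 \wt F(t)=\E\{\wh F(t)\mid\F\}=\binom{n_k}2^{-1}\sum_{i<l}
 \frac{\mathbf 1\{|z_i-z_l|\le t\}+\mathbf 1\{|z_i+z_l|\le t\}}2.
\]
Let $\tilde q$ be the point of $I$ nearest to the $\alpha$-quantile of $\wt F$, and put $\wt D_{jj}=\tilde q^2D_{jj}$. Applying \eqref{eq:hoef} to $\wt F(1\pm s)$ gives $\Prb(|\tilde q-1|>s)\le4e^{-cns^2}$. Integration and a union bound prove the first three claims.

Now put a grid of mesh $h=Lx/n$ on $I$. Given $\F$, the difference $\wh F(t)-\wt F(t)$ has the form in \eqref{eq:hw} with $\sigma\lesssim1/n$. So, by \eqref{eq:hoef} and \eqref{eq:hw}, each of the inequalities
\[
 \wt F(t+h)-\wt F(t)>c_0h/2,\qquad |\wh F(t)-\wt F(t)|<c_0h/2
\]
on the grid fails with probability at most $Ce^{-cLx}$. There are $O(pn)$ such inequalities over all coordinates. For a large constant $L$, with probability tending to one they all hold and every $\tilde q$ is within $\eta/2$ of $1$. Choose the grid point $t$ with $t-h<\tilde q\le t$. Then
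\[
 \wh F(t-2h)<\wt F(t-h)<\alpha\le\wt F(t)<\wh F(t+h),
\]
so $|\hat q-\tilde q|\le2h$.
\end{proof}

\subsection{Spatial median and plug-in matrices}

Define $\wt\vY_i=(\mI+\mE)\vY_i$, $\tilde\zeta_i=\norm{\wt\vY_i}^{-1}$, $\wt\vS_i=U(\wt\vY_i)$ and
\[
 \vs=\av\wt\vS_i,\quad \wt\mG=\av\nabla U(\wt\vY_i),\quad
 \psi(\vt)=\av U\{(\mI+\wh\mE)(\wt\vY_i-\vt)\},\quad \vdelta=(p\wt\mD)^{-1/2}\wh\vtheta.
\]
Then $\tilde\zeta_i$ and $\wt\mG$ are $\F$-measurable, while $\wt\vS_i$ is odd in $\vX_i$. In particular $\E\norm\vs^2=1/n_k$. Also $\tilde\zeta_i\le2\zeta_i$ and $|\wt S_{ij}|\le2|S_{ij}|$. On $\{\norm\vy\ge1/2\}$, each derivative of $U$ has operator norm bounded independently of $p$.

Let $\mLam$ be a random diagonal matrix with $\max_j\E\Lambda_{jj}^4\lesssim n^{-2}$, and let $\mB$ be deterministic. The Cauchy--Schwarz inequality and \eqref{eq:mom} give
\begin{equation}\label{eq:diag}
 \E\norm{\mLam\mB\mS}_F^2=\sum_j\E\Big\{\Lambda_{jj}^2\sum_i(\mB\vS_i)_j^2\Big\}
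 \lesssim\frac{(n^2+nm^8)^{1/2}}n\tr(\mB\mO\mB\T)\lesssim\norm\mB^2.
\end{equation}

\begin{lemma}\label{lem:one}
For each sample, each fixed $L>0$ and each $\F$-measurable matrix $\mB$:
\begin{enumerate}
\item[(i)] $\norm{\wt\mS-\mS}_F=O_p(1)$ and $\norm{\wt\mG-\mG}=O_p(mn^{-1/2})$.
\item[(ii)] Both $\sup_{\norm\vt\le Ln^{-1/2}}\norm{\psi(\vt)-\vs+\wt\mG\vt}$ and $\norm{\vdelta-\wt\mG^{-1}\vs}$ are $O_p(m^4xn^{-3/2})$.
\item[(iii)] $\norm{\wh\mS-\wt\mS}_F=O_p(m)$, $\norm{\wh\mG-\wt\mG}=O_p(m^3x/n)$ and
\[
 \av(\wh\vS_i\T\mB\wh\vS_i-\wt\vS_i\T\mB\wt\vS_i)=O_p(m^2x/n)\norm\mB.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\norm{\wt\vS_i-\vS_i}\lesssim\norm{\mE\vS_i}$ and $\norm{\nabla U(\wt\vY_i)-\nabla U(\vY_i)}\lesssim\zeta_i\norm{\mE\vS_i}$. By \eqref{eq:diag}, $\sum_i\norm{\mE\vS_i}^2=O_p(1)$. By Chebyshev's inequality, $\av\zeta_i$ and $\av\zeta_i\vS_i\vS_i\T$ are within $O_p(mn^{-1/2})$ of their means, the latter in Frobenius norm. These facts and Cauchy--Schwarz prove (i). By Lemma~\ref{lem:G}, $\wt\mG\succeq c\mI$ with probability tending to one.

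(ii) Write
\[
 \psi(\vt)=\av U(\wt\vS_i+\vh_i),\qquad \vh_i=-\tilde\zeta_i\vt+\wh\mE(\wt\vS_i-\tilde\zeta_i\vt).
\]
By \eqref{eq:mom}, $\max_i\tilde\zeta_i=O_p(mn^{1/4})=o_p(n^{1/2})$. So, with probability tending to one, $\norm{\vh_i}\le1/2$ and $\norm{\vh_i+\tilde\zeta_i\vt}\le2\norm{\wh\mE}$ for all $i$ and all $\norm\vt\le Ln^{-1/2}$. With $\mathcal T=\av\tilde\zeta_i^2\nabla^2U(\wt\vS_i)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{split}
 \psi(\vt)={}&\vs-\wt\mG\vt+\Big\{\wh\mE\vs-\sum_j\wh E_{jj}\av(\wt S_{ij}^2\wt\vS_i)\Big\}
 +\tfrac12\mathcal T[\vt,\vt]\\
 &+O\big(\norm{\wh\mE}^2+\norm{\wh\mE}\norm\vt\av\tilde\zeta_i+\norm\vt^3\av\tilde\zeta_i^3\big).
\end{split}
\end{equation}
The second line is $O_p(m^3xn^{-3/2})$. The averages in the braces and in $\mathcal T$ have odd summands. By \eqref{eq:odd} and \eqref{eq:mom},
\[
 \E\sum_j\norm{\av(\wt S_{ij}^2\wt\vS_i)}\lesssim n^{-1/2}\sum_j(\E S_{ij}^4)^{1/2}\le m^4n^{-1/2},
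\]
so the braces are $O_p(m^4xn^{-3/2})$. For a unit vector $\vy$,
\[
 \nabla^2U(\vy)[\vv,\vw]=3(\vy\T\vv)(\vy\T\vw)\vy-(\vv\T\vw)\vy-(\vy\T\vv)\vw-(\vy\T\vw)\vv.
\]
Hence $\norm{\mathcal T}\le3\norm{\av\tilde\zeta_i^2\wt\vS_i^{\otimes3}}_F+3\norm{\av\tilde\zeta_i^2\wt\vS_i}=O_p(m^2n^{-1/2})$, again by \eqref{eq:odd}. This proves the bound for $\psi$.

The vector $\vdelta$ minimizes the convex function $\av\norm{(\mI+\wh\mE)(\wt\vY_i-\vt)}$. On the ball above, this function is differentiable with gradient $-(\mI+\wh\mE)\psi(\vt)$. Uniformly on its boundary,
\[
 -\vt\T(\mI+\wh\mE)\psi(\vt)\ge cL^2/n-Ln^{-1/2}\norm\vs-o_p(1/n).
\]
The right side is positive with probability at least $1-C/L^2-o(1)$, and then every minimizer lies inside the ball. Thus $\norm\vdelta=O_p(n^{-1/2})$, and $\psi(\vdelta)=\bm0$ with probability tending to one. The bound for $\psi$ now gives the bound for $\vdelta$.

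(iii) Take $\vt=\vdelta$. Then $\wh\vS_i=U(\wt\vS_i+\vh_i)$ and $\av\norm{\vh_i}^2=O_p(m^2/n)$, which gives the first claim. Next,
\[
 \wh\mG=\av\tilde\zeta_i\nabla U(\wt\vS_i+\vh_i)
 =\wt\mG-\mathcal T[\vdelta,\cdot\,]+O\big\{\av\tilde\zeta_i(\norm{\wh\mE}+\norm{\vh_i}^2)\big\},
\]
which gives the second. For the third, assume $\norm\mB\le1$ and put $g(\vy)=U(\vy)\T\mB U(\vy)$. The average in question is
\[
 -\vdelta\T\av\tilde\zeta_i\nabla g(\wt\vS_i)+O(\norm{\wh\mE}+\av\norm{\vh_i}^2).
\]
Since $\nabla g$ is odd, \eqref{eq:odd} shows that the first term is $O_p(m/n)$.
\end{proof}

Build $\wt\mA,\wt\mM,\wt\mV,\wt\mH$ from $\wt\mD_k,\wt\mG_k,\wt\vS_{ki}$. In each of the three versions, plain, tilde and hat, we have
\[
 \mH=\sym(\mV\T\mW),\qquad \mW=\mM\mV=[\,n_1^{-1}\mM\mS_1,\ -n_2^{-1}\mS_2\,].
\]

\begin{lemma}\label{lem:H}
Both $\norm{\wt\mH-\mH}_F$ and $\norm{\wh\mH-\mH}_F$ are $O_p(m^3n^{-3/2}f^{1/2})$. Also,
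\[
 \norm{\wt\mH-\mH}_F=O_p\{m^3r_D(f/n+n^{-3/2})\}.
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:G} and~\ref{lem:one}(i),
\[
 \wt\mM-\mM=\mG_2(\wt\mA-\mA)\mG_1^{-1}+O_p(m^2n^{-1/2})
\]
in operator norm. Exchanging the samples gives the same for the inverses. By Lemma~\ref{lem:D} and \eqref{eq:diag}, the matrices $(\wt\mM-\mM)\mS_1$ and $(\wt\mM^{-1}-\mM^{-1})\mS_2$ therefore have Frobenius norm $O_p(m^2)$. Using Lemma~\ref{lem:one}(iii) as well, we have
\begin{equation}\label{eq:M}
 \norm{\mM^{\pm1}}\lesssim m,\qquad \norm{\wt\mM^{\pm1}-\mM^{\pm1}}=O_p(m^2r_D),\qquad
 \norm{\wh\mM^{\pm1}-\wt\mM^{\pm1}}=O_p(m^4x/n).
\end{equation}
With the sign bounds of Lemma~\ref{lem:one}, it follows that putting a tilde or a hat on $\mV$ or $\mW$ changes it by $O_p(m^2/n)$ in Frobenius norm. Since $\E\norm{\mS_k\T\mS_k-\mI}_F^2\le n_k^2f^2$ and $nf\to\infty$, both $\norm\mV$ and $\norm\mW$ are $O_p\{m(f/n)^{1/2}\}$. So $\mH$ changes by $O_p(m^3n^{-3/2}f^{1/2}+m^4n^{-2})$, and the first term dominates by \eqref{eq:sizes}.

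For the last claim use the Schatten norm $\norm\mB_4=\norm{\mB\T\mB}_F^{1/2}$, for which $\norm{\mV\T\mW}_F\le\norm\mV_4\norm\mW_4$. Put $\sigma=\max_k\norm{\mS_k}_4$, so that $\sigma^2=O_p(n^{1/2}+nf)$. The matrix $\wt\mS$ is $(\mI+\mE)\mS$ with its columns rescaled by factors $1+O(\norm\mE)$. Hence $\norm{\wt\mS-\mS}_4=O_p(r_D\sigma)$. By \eqref{eq:M}, in this norm $\mV$ and $\mW$ have size $O(m\sigma/n)$, and a tilde changes them by $O_p(m^2r_D\sigma/n)$. Multiplying gives the claim.
\end{proof}

\subsection{Expansion of the full-sample statistic}

\begin{proof}[Proof of \eqref{eq:exp}]
By definition, $\hat R_n=-\psi_1(\wt\mA^{-1}\vdelta_2)\T\psi_2(\wt\mA\vdelta_1)$. Lemma~\ref{lem:one}(ii) gives
\[
 \psi_1(\wt\mA^{-1}\vdelta_2)=\wt\mV\one+O_p(m^5xn^{-3/2}),\qquad
 \psi_2(\wt\mA\vdelta_1)=-\wt\mW\one+O_p(m^5xn^{-3/2}).
\]
Here $\wt\mV\one=\vs_1-\wt\mM^{-1}\vs_2$ and $\wt\mW\one=\wt\mM\vs_1-\vs_2$ are $O_p(mn^{-1/2})$. Therefore
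\[
 \hat R_n=\one\T\wt\mH\one+O_p(m^6x/n^2).
\]
Since $\wt\mM$ is $\F$-measurable, \eqref{eq:M} and Lemma~\ref{lem:one}(iii) give
\[
 \tr\wh\mH=n_1^{-1}\av\wh\vS_{1i}\T\wh\mM\wh\vS_{1i}+n_2^{-1}\av\wh\vS_{2i}\T\wh\mM^{-1}\wh\vS_{2i}
 =\tr\wt\mH+O_p(m^4x/n^2).
\]
Thus $\Tn=\wt U_n+O_p(m^6x/n^2)$, where $\wt U_n=\sum_{a\ne b}\wt H_{ab}$. For $a\ne b$, the entry $\wt H_{ab}-H_{ab}$ changes sign when observation $a$ or $b$ is reflected, and other reflections leave it unchanged. Consequently
\[
 \E\{(\wt U_n-U_n)^2\mid\F\}=2\sum_{a\ne b}(\wt H_{ab}-H_{ab})^2.
\]
Lemma~\ref{lem:H} and the conditional Chebyshev inequality complete the proof.
\end{proof}

It remains to compare the errors with $\tau_n$.

\begin{lemma}\label{lem:tau}
We have $m^3n^{-3/2}f^{1/2}+m^6xn^{-2}=o(\tau_n)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:G}, $\mM=\mu(\mI-\mP_2)\mA(\mI-\mP_1)^{-1}$ with a scalar $\mu>0$ satisfying $\mu^{\pm1}\lesssim m$. Fix a small constant $\omega_0>0$.

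\emph{Case 1: $\max_k\norm{\mP_k}\le\omega_0$.} Then $(\mM/\mu)^{\pm1}$ is within $C\omega_0$ of $\mA^{\pm1}$, so $\mK_1,\mK_2\succeq(c/m)\mI$. The diagonal blocks $n_k^{-1}\mO_k^{1/2}\mK_k\mO_k^{1/2}$ of $\mB_n$ give $\tau_n\gtrsim f/(mn)$. The claim follows from $m^8x=o(nf)$.

\emph{Case 2: $\max_k\norm{\mP_k}>\omega_0$.} Put $d=\max_k\norm{(\mI-\mP_k)^{-1}}\ge1$. We show below that
\begin{equation}\label{eq:alg}
 \norm{\mK_3\T\mP_1}_F+\norm{\mK_3\mP_2}_F\gtrsim d^{-2}.
\end{equation}
Write $\mP_k=\mO_k^{1/2}(\mO_k^{-1/2}\mP_k)$. By Lemma~\ref{lem:G}, the left side is at most $Cm^{5/7}n^{3/2}\tau_n\Delta_n^{1/2}$ and the right side is at least $cm^{-2/7}$. Hence $m^3n^{-3/2}\lesssim(\Cn\Delta_n)^{1/2}\tau_n=o(\tau_n)$. This suffices because $f\le1$ and $m^3x=o(n^{1/2})$.

To prove \eqref{eq:alg}, put $\mPi_1=\mA^{1/2}\mP_1\mA^{-1/2}$, $\mPi_2=\mA^{-1/2}\mP_2\mA^{1/2}$ and
\[
 \mJ=\sym\{(\mI-\mPi_1)\T(\mI-\mPi_2)\}=\tfrac12\mA^{-1/2}(\mI-\mP_1)\mK_3(\mI-\mP_2)\mA^{1/2}.
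\]
Then $\norm{\mI-\mJ}_F\lesssim1$, and $\epsilon=\max_k\norm{\mJ\mPi_k}_F$ is at most a constant times the left side of \eqref{eq:alg}. Suppose that $d^2\epsilon$ is below a sufficiently small constant. We derive contradictory bounds on $\tr(\mJ-\mJ^2)$.

By symmetry we may assume $\mP_1\vv=\omega\vv$ with $\norm\vv=1$ and $\omega>\omega_0$. Put $\vy=\mA^{1/2}\vv$ and $\vw=(\mI-\mPi_2)\vy$. Then $\mPi_1\vy=\omega\vy$, and
\[
 \norm\vy\asymp1,\qquad \norm\vw\gtrsim1/d,\qquad \norm{\mJ\vy}+\norm{\mJ\vw}\lesssim\epsilon,\qquad
 |\vy\T\vw|=\frac{|\vy\T\mJ\vy|}{1-\omega}\lesssim d\epsilon.
\]
Orthonormalizing $\vy,\vw$ gives two vectors whose images under $\mJ$ have norm $O(d\epsilon)$. Thus $\norm{\mI-\mJ}_F^2\ge2-Cd\epsilon$. Also $\vv\T\mP_2\mA\vv=\norm\vy^2-\vy\T\vw\gtrsim1$, so $\tr(\mP_1\mP_2)\ge\omega\norm{\mP_2\vv}^2\ge c$. Since $\tr(\mI-\mJ)=2-\tr(\mP_1\mP_2)$,
\begin{equation}\label{eq:upper}
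 \tr(\mJ-\mJ^2)=\tr(\mI-\mJ)-\norm{\mI-\mJ}_F^2\le-c+Cd\epsilon.
\end{equation}

Next put $\mZ=\mPi_1(\mI-\mPi_1)^{-1}=\mPi_1+\mPi_1\mZ$, so that $\norm\mZ_F\lesssim d$ and $\norm{\mJ\mZ}_F\lesssim d\epsilon$. Multiply the identity $(\mI+\mZ)\T\mJ(\mI+\mZ)=\sym\{(\mI-\mPi_2)(\mI+\mZ)\}$ by $\mJ$ and take traces. This gives
\[
 \tr(\mJ-\mJ^2)=\sum_k\tr(\mJ\mPi_k)+\sum_k\tr(\mJ\mPi_k\mZ)+\tr[\{\mJ\mZ\T-2(\mI-\mJ)\}\mJ\mZ].
\]
The last two terms are $O(d^2\epsilon)$ by Cauchy--Schwarz. With $\mB=\mA^{1/2}\mJ\mA^{-1/2}$, we have $\norm{\mB\mP_2}_F\lesssim\epsilon$ and $\norm{\mI-\mB}_F\lesssim1$, so
\[
 \tr(\mJ\mPi_2)=\tr(\mB\mP_2\mB\T)+\tr\{\mB\mP_2(\mI-\mB)\T\}\ge-C\epsilon.
\]
The same holds for $\mPi_1$. Hence $\tr(\mJ-\mJ^2)\ge-Cd^2\epsilon$, which contradicts \eqref{eq:upper}.
\end{proof}

\subsection{Quadratic-form law and wild bootstrap}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:boot} and Corollary \ref{cor}]
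Put $U_n^*=\sum_{a\ne b}H_{ab}e_ae_b$, which has the same law as $U_n$. Given the data, $T_n^*-U_n^*$ has second moment at most $2\norm{\wh\mH-\mH}_F^2$. So \eqref{eq:exp} and Lemmas~\ref{lem:H} and~\ref{lem:tau} give
\begin{equation}\label{eq:close}
 \Tn-U_n=o_p(\tau_n),\qquad T_n^*-U_n^*=o_p(\tau_n).
\end{equation}

Since $\Gamma_n/\tau_n$ has mean zero and variance one, it suffices to argue along subsequences on which it converges in law and $\max_r|\rho_{nr}|$ converges. The limiting distribution function $F$ is continuous. Indeed, if $\max_r|\rho_{nr}|\to0$, then $F$ is standard normal by Lyapunov's theorem. Otherwise, conditioning on all but the term with the largest weight shows that intervals of length $s$ have probability $O(s^{1/2})$, uniformly in large $n$.

Define $U_n^{**}$ and $T_n^{**}$ with a second, independent set of signs $e_a'$. The columns $\vV_a$ of $\mV$ are independent and symmetric. Their covariance matrices sum to $\mSig=\mL\mL\T$ and satisfy $\mSig_a\preceq\mSig/n$. The stacked vectors $(e_a\vV_a,e_a'\vV_a)$ have covariance $\diag(\mSig_a,\mSig_a)$, and by \eqref{eq:mom} they satisfy the hypotheses of Lemma~\ref{lem:lind} with $\gamma=3m^8$. Apply that lemma with $\mK=\diag(s\mK_1,t\mK_1)/\tau_n$ for fixed $s,t$. Here $\sigma^2=(s^2+t^2)/2$ and $\gamma^2/n\to0$. The Gaussian form is $(s\Gamma_n+t\Gamma_n')/\tau_n$ in law, with $\Gamma_n'$ an independent copy of $\Gamma_n$.

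Hence $(U_n^*,U_n^{**})/\tau_n$ converges in law to two independent variables with distribution $F$. With \eqref{eq:close} and the continuity of $F$, this proves \eqref{eq:law} for both $U_n$ and $\Tn$. The corollary follows from Lyapunov's theorem and from the fact that $\ell_2$ convergence of the weights gives $L^2$ convergence of $\Gamma_n/\tau_n$.

By \eqref{eq:close}, $(T_n^*,T_n^{**})/\tau_n$ has the same limit. Thus $F_n^*(t)=\Prb^*(T_n^*/\tau_n\le t)$ satisfies
\[
 \E F_n^*(t)\to F(t),\qquad \E F_n^*(t)^2=\Prb(T_n^*\le t\tau_n,\ T_n^{**}\le t\tau_n)\to F(t)^2.
\]
So $F_n^*(t)\to F(t)$ in probability, and the convergence is uniform by monotonicity and the continuity of $F$. It follows that $F(c^*_{1-\beta}/\tau_n)\to1-\beta$ in probability. Since $F(\Tn/\tau_n)$ is asymptotically uniform, the size tends to $\beta$.

Finally, the numbers $\tr(\mSig_a\mK_1\mSig_b\mK_1)$ sum to $\tau_n^2/2$ and lie in $[0,\tau_n^2/n^2]$. For $a\ne b$ they equal $\E H_{ab}^2$, and the calculation in \eqref{eq:four} gives $\E H_{ab}^4\lesssim m^{16}\tau_n^4/n^4$. Entries with disjoint indices are independent. Therefore $2\tau_n^{-2}\sum_{a\ne b}H_{ab}^2$ has mean $1+O(1/n)$ and variance $O(m^{16}/n)$. Since $\norm{\wh\mH-\mH}_F=o_p(\tau_n)$, we obtain $\hat\tau_{*,n}/\tau_n\to1$ in probability. Slutsky's lemma gives the studentized statement.
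\end{proof}

\section{Comments on the remainder rate}

\citet{fengwang2026} state that $(\Tn-U_n)/\tau_n$ is of order $r_D+a_{K,n}+L_{K,n}a_{S,n}+x/(n^2\tau_n)$. Their quantities satisfy $a_{S,n}\asymp\Cn r_D$, $a_{K,n}\asymp\Cn^2r_D$ and $L_{K,n}=1+\max_r\norm{\mK_r}\lesssim\Cn$. This is why the statement is equivalent to \eqref{eq:old}.

\subsection{Models in which the original rate holds}\label{app:holds}

Let $\Cn=O(1)$. Then $f=O(n\tau_n)$, and hence \eqref{eq:old} holds, under each of the following conditions: (a) $\max_k\norm{\mR_k}=o(p)$; (b) $\mR_1$ and $\mR_2$ commute; (c) $\mD_1^\circ$ is proportional to $\mD_2^\circ$.

Under (a), every unit vector $\vv$ satisfies $\vv\T\mP\vv\le\E(\nu^2|\vv\T\mR^{1/2}\vu|)\lesssim(\norm\mR/p)^{1/2}$, so Case~1 of Lemma~\ref{lem:tau} applies. For (b) and (c), note that $\mG_k$ and $\mO_k$ are diagonal in every eigenbasis of $\mR_k$. In either case,
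\[
 \norm{\mO_1}_F^2\lesssim\tr(\mA\mG_1^{-1}\mO_1^2\mG_2)=\tr(\mK_1\mO_1^2)\le n_1\tau_n\norm{\mO_1}_F,
\]
and likewise for the second sample.

\subsection{A model in which it fails}

Beyond Assumptions \ref{ass:np}--\ref{ass:rate}, the hypotheses of \citet{fengwang2026} amount to the following:
\begin{itemize}
\item $M_{Y,n}$ bounds $\E(\zeta+\zeta^2+\zeta^4)$, and it bounds $\sup_{0<t\le1}t^{-2}\Prb(\zeta\ge1/t)$, which is at most $\E\zeta^2$;
\item $\Cn\norm{\mK_k\mO_k\mK_k}/(n^3\tau_n^2)\to0$ for $k=1,2$, and $x/(n^2\tau_n)\to0$;
\item $(\rho_{nr})_r$ converges in $\ell_2$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:false}]
Take $n_1=n_2=n$, $p=\lceil n^{3/2}\rceil$, $\ell=\log n$, $\varrho=\ell p^{-1/2}$ and $\mR=(1-\varrho)\mI+\varrho\one\one\T$. Let $\mD_k^\circ=\mI$ and
\[
 \vX_{1i}\sim N(\bm0,\mR),\qquad \vX_{2i}\sim(1-\alpha)N(\bm0,\mR)+\alpha N(\bm0,\ell^{-2}\mR).
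\]

\emph{The assumptions hold.} The law $F_{2,\Delta}$ is a mixture of three half-normal laws. Only one has vanishing scale, and its weight is $\alpha^2<\alpha$. So $q_{2,\alpha}$ has a positive limit and Assumption~\ref{ass:q} holds. Each fixed positive moment of $\zeta_{1i}$ and of $\zeta_{2i}/\ell$ is of exact order one.

For large $n$ we have $\nu\le2$. Together with Jensen's inequality with weight $(\vv\T\mR^{1/2}\vu)^2$, this gives $\mR/(3p)\preceq\mO\preceq4\mR/p$ and $\E(\vv\T\vS)^4\lesssim(\vv\T\mO\vv)^2$. Thus $\mO$ has one eigenvalue of order $\varrho$ and the others of order $1/p$, and $\norm\mP\le2\norm\mO\to0$. We may take $\Cn\asymp\ell^8$. The two samples share $\mP$, so $\mM=\mu\mI$ with $\mu\asymp\ell$. The nonzero eigenvalues of $\mB_n$ are those of $(\mu+\mu^{-1})\mO/n$. Therefore
\[
 f\asymp\varrho,\qquad \tau_n\asymp\ell\varrho/n,\qquad (\rho_{nr})_r\to(1,0,0,\ldots)\ \text{in }\ell_2.
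\]
Every quantity in the rate conditions is at most $n^{-1/4}$ times a power of $\ell$. Also, \eqref{eq:old} asserts that $\Tn-U_n=O_p(\ell/n^2)$.

\emph{The remainder is larger.} Lemma~\ref{lem:one} rests on \eqref{eq:mom}, the lower bound for $\mG$ and Lemma~\ref{lem:D}. It therefore applies with $m\asymp1$ to the vectors $\vY_{1i}$ and to the vectors $\ell\vY_{2i}$. The three bounds in \eqref{eq:M} improve to $\ell^{\pm1}$, $\ell^{\pm1}r_D$ and $\ell^{\pm1}x/n$. Inserting these in the proofs of Lemma~\ref{lem:H} and \eqref{eq:exp}, and using $f=o(n^{-1/2})$, gives
\begin{gather*}
 \wt U_n-U_n=O_p(\ell^{3/2}/n^2),\qquad \tr\wh\mH-\tr\wt\mH=O_p(\ell^2/n^2),\\
 \psi_1(\wt\mA^{-1}\vdelta_2)=\wt\mV\one+O_p(\ell n^{-3/2}).
\end{gather*}

For $\psi_2$ at $\vt=\wt\mA\vdelta_1$, carry \eqref{eq:taylor} one order further. Apart from the cubic term, all errors are $O_p(\ell^2n^{-3/2})$, including that of replacing $\vs_2-\wt\mG_2\vt$ by $-\wt\mW\one$. For a unit vector $\vy$, the cubic term of $U(\vy+\vh)$ is $-\frac12\norm\vh^2\vh+O(|\vy\T\vh|\norm\vh^2)$. Furthermore,
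\[
 \av\tilde\zeta_{2i}^3|\wt\vS_{2i}\T\vt|\le(\av\tilde\zeta_{2i}^6)^{1/2}n^{-1/2}\norm{\wt\mS_2}\norm\vt
 =O_p(\ell^3f^{1/2})\norm\vt.
\]
Hence $\psi_2(\vt)=-\wt\mW\one+\frac12(\av\tilde\zeta_{2i}^3)\norm\vt^2\vt+o_p(\ell^3n^{-3/2})$, and so
\[
 \Tn-U_n=-\tfrac12(\av\tilde\zeta_{2i}^3)\norm\vt^2\,\vt\T\wt\mV\one+o_p(\ell^3/n^2).
\]
Here $\wt\mV\one=\vs_1+o_p(n^{-1/2})$. Since $\mA$ is scalar and $\norm\mP\to0$, we also have $\vt=c_n\vs_1+o_p(n^{-1/2})$ with $c_n\asymp1$. Given $\F$, the variable $n\norm{\vs_1}^2$ has mean one and variance at most $2\norm{\wt\mS_1}^2/n=o_p(1)$. Finally, $\av\tilde\zeta_{2i}^3\gtrsim\ell^3$ with probability tending to one. Therefore $\Tn-U_n\le-c\ell^3/n^2$ with probability tending to one, which contradicts \eqref{eq:old}.
\end{proof}

\end{document}
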